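# Maximum principle for Markovian stochastic recursive optimal control problems with obstacle constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We derive necessary conditions for a control to maximize the initial value of a backward stochastic differential equation reflected at one or two obstacles. The data are deterministic and twice differentiable in the state variables. The control set is compact but need not be convex, and the diffusion may be controlled and degenerate.

For one lower obstacle, which is the problem of Wu and Yu, an optimal control maximizes the Hamiltonian of the HJB equation over the whole control set until the optimal stopping time. The Hessian is replaced by an explicit function of the adjoint processes. When an upper obstacle is present, its reflection is represented by one multiplier, a randomized stopping time. Until stopping, the maximum condition then holds over all controls that create no new direction of noise, hence over the whole control set if the diffusion is uncontrolled or nondegenerate. For data that are $C^1$ in time we also obtain a transversality condition at the obstacle. No regularity of the value function or of the free boundary is assumed.

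Two examples concern the upper obstacle. Peng's inequality, with the adjoint equations stopped at the obstacle, can fail even for nondegenerate noise, and the restriction on the directions of noise cannot be dropped.

**Keywords:** Reflected backward stochastic differential equation, Recursive optimal control, Maximum principle, Randomized stopping time, Transversality condition.

**AMS subject classification:** 93E20, 60H10, 60G40, 49K45

## 1. Introduction

In a recursive optimal control problem the payoff is the initial value of a nonlinear backward stochastic differential equation (BSDE) in the sense of Pardoux and Peng [14]. Both classical methods of control theory are available for it. Peng [16] established dynamic programming and the Hamilton–Jacobi–Bellman (HJB) equation. Hu [10] extended to it the global maximum principle of Peng [15], which uses a second adjoint process to treat a controlled diffusion and a nonconvex control set. The relations between the two methods are studied by Yong and Zhou [18] and by Nie, Shi and Wu [13].

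Wu and Yu [17] required the utility to stay above an obstacle, using the reflected BSDE of El Karoui, Kapoudjian, Pardoux, Peng and Quenez [7]. They proved the dynamic programming principle and characterized the value function as the unique viscosity solution of an HJB obstacle problem. Buckdahn and Li [4] obtained the corresponding result for two obstacles.

Much less is known about the maximum principle for these problems. Huang, Wang and Wu [11] gave sufficient conditions. The closest work on necessary conditions that we know is that of Ben-Gherbal and Kebiri [2], which continues an earlier penalization result for purely backward systems. They minimize over a BSDE with one lower obstacle and an uncontrolled diffusion. Their variational inequality retains a residual term coming from the reflection. The underlying difficulty is that the solution of a reflected BSDE is not a differentiable function of its data.

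In this paper we prove pointwise maximum principles with no residual term and with control in the diffusion. The two obstacles play different roles. For a maximizer, a lower obstacle is his own option to stop, and the maximum condition holds over the whole control set (Theorem 5.2). An upper obstacle is an option held by an opponent; after a change of sign, this is the situation of [2]. Here we find one randomized stopping time that serves as a multiplier for all variations at once. The maximum condition holds over the controls that create no new direction of noise (Theorem 4.3).

For data that are $C^1$ in time, the same multiplier gives a transversality condition (Corollary 4.4). It exhibits a curvature term at the contact time that Peng's second adjoint process misses. At an upper obstacle this term can make Peng's inequality false.

The uniqueness theorem of [17] and [4] is the starting point of the proof. It shows that the value does not change if we mix controls, rotate the Brownian motion or make a Girsanov transformation. A change of clock does not increase it either. An optimal control therefore remains optimal against all these variations, and we use them in place of spike variations. The argument needs deterministic coefficients and global optimality, and we assume that an optimal control is given.

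Several tools are borrowed. Mixing by independent noises belongs to the theory of relaxed controls [8]. Rotations, Girsanov transformations and time changes are the ingredients of Krylov's quasiderivatives [12], where they serve to estimate derivatives of value functions; see also [3]. The compactness of randomized stopping times is due to Baxter and Chacon [1]. The drivers of the adjoint equations and the quadratic expansion in Section 5 come from Hu [10].

Section 2 states two preliminary results, which are proved in the Appendix. Section 3 formulates the problem and constructs the variations. Sections 4 and 5 contain the maximum principles, and Section 6 the counterexamples.

## 2. Preliminary results on reflected BSDEs and randomized stopping

Let $W$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented natural filtration $(\mathcal F_t)$. We write $\mathcal S^r$ and $\mathcal H^r$ for the spaces of progressive processes $\varphi$ for which, respectively, $\sup_t|\varphi_t|$ and $(\int_0^T|\varphi_t|^2dt)^{1/2}$ belong to $L^r$. Vectors are columns. For matrices, $\langle A,B\rangle=\operatorname{tr}(A^\top B)$, $A^i$ is the $i$-th column, and $A^\dagger$ is the Moore–Penrose inverse. "A.e." and "in measure" refer to $dt\otimes d\mathbb P$.

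Consider the reflected BSDE
$$
\begin{gathered}
dY_t=-f(t,Y_t,Z_t)\,dt-dK^+_t+dK^-_t+Z_t\cdot dW_t,\qquad Y_T=\xi,\\
L\le Y\le L',\qquad \int_0^T(Y-L)\,dK^+=\int_0^T(L'-Y)\,dK^-=0 .
\end{gathered}\tag{2.1}
$$
Here $\xi\in L^2$, $f$ is uniformly Lipschitz in $(y,z)$, and $f(\cdot,0,0)\in\mathcal H^2$. The obstacles $L<L'$ are Itô processes with coefficients in $\mathcal H^2$, and $L_T\le\xi\le L'_T$. Either obstacle may be absent. There is a unique solution with $Y,K^\pm\in\mathcal S^2$ and $Z\in\mathcal H^2$, where $K^\pm$ are continuous, nondecreasing and null at $0$; see [6], [7], [9].

**Proposition 2.1.** *Let $(\xi^\varepsilon,f^\varepsilon,L^\varepsilon,L'^\varepsilon)$, $\varepsilon\ge0$, be such data with a common Lipschitz constant. Suppose that $f^\varepsilon(\cdot,0,0)$ and the Itô coefficients of the obstacles are bounded in $\mathcal H^2$. Suppose also that, as $\varepsilon\to0$, the terminal values converge in $L^2$ and the obstacles in $\mathcal S^2$ to those with index $0$, and that $f^\varepsilon(\cdot,Y^0,Z^0)\to f^0(\cdot,Y^0,Z^0)$ in $\mathcal H^2$. Then $(Y^\varepsilon,Z^\varepsilon)\to(Y^0,Z^0)$ in $\mathcal H^2$.*

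Let $\mathcal R$ be the set of adapted, right-continuous, nondecreasing processes $\rho$ with values in $[0,1]$, with the convention $\rho_{0-}=0$. We regard $\rho_t$ as the probability of having stopped by time $t$. For a continuous process $\eta$ with $\mathbb E\sup_t|\eta_t|<\infty$ and for $\eta_*\in L^1$, put
$$
\rho[\eta,\eta_*]=\mathbb E\Big[\int_{[0,T]}\eta_t\,d\rho_t+(1-\rho_T)\eta_*\Big].
$$
The next statement is a form of the theorem of [1].

**Proposition 2.2.** *The set $\mathcal R$ is convex and weakly compact in $L^2((dt+\delta_T)\otimes\mathbb P)$. Each map $\rho\mapsto\rho[\eta,\eta_*]$ is affine and weakly continuous on $\mathcal R$.*

## 3. Formulation of the problem and variations of an optimal control

Let $U$ be a compact subset of a Euclidean space and $\mathcal U$ the set of progressive $U$-valued processes. For $v\in\mathcal U$ the state satisfies
$$
dX_t=b(t,X_t,v_t)\,dt+\sigma(t,X_t,v_t)\,dW_t,\qquad X_0=x_0\in\mathbb R^n. \tag{3.1}
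$$
Let $(Y,Z,K^\pm)$ solve (2.1) with
$$
\xi=\Phi(X_T),\quad f(t,y,z)=g(t,X_t,y,z,v_t),\quad L_t=h(t,X_t),\quad L'_t=k(t,X_t). \tag{3.2}
$$
The problem is to maximize $J(v)=Y_0$ over $\mathcal U$. We always assume the following.

**(H3.1)** The functions $b,\sigma,g,\Phi$ are continuous. Their first and second derivatives in $(x,y,z)$ exist and are bounded and jointly continuous.

**(H3.2)** The obstacles $h<k$ are of class $C^{1,2}$, with bounded first and second $x$-derivatives and with $t$-derivatives of linear growth. Moreover $h(T,\cdot)\le\Phi\le k(T,\cdot)$. We allow $h\equiv-\infty$ or $k\equiv+\infty$, and then omit all terms involving that obstacle.

Two further hypotheses are used only where they are named.

**(H3.3)** The functions $b,\sigma,g$ have continuous $t$-derivatives, bounded by $C(1+|x|+|y|+|z|)$.

**(H3.4)** The set $U$ is convex, and $b,\sigma,g$ have continuous $v$-derivatives, bounded by $C(1+|x|+|y|+|z|)$.

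The Hamiltonian of the HJB equation is
$$
H(t,x,y,p,\Pi,v)=\tfrac12\langle\Pi\sigma,\sigma\rangle+p\cdot b+g(t,x,y,\sigma^\top p,v),
$$
where $b,\sigma$ are evaluated at $(t,x,v)$. Let $u(t,x)$ be the value of the problem started from $(t,x)$.

We use the following known result. It is the one-player case of [4, Theorems 4.1 and 5.1], which extends [17, Theorems 4.6 and 4.10].

**Theorem 3.1.** *Let the control space be compact metric. Let $b,\sigma,g,\Phi,h,k$ be finite, continuous and uniformly Lipschitz in $(x,y,z)$, with $h<k$ and $h(T,\cdot)\le\Phi\le k(T,\cdot)$. Then $u$ is the unique continuous viscosity solution with polynomial growth of*
$$
\min\Big\{u-h,\ \max\big\{u-k,\ -\partial_tu-\sup_vH(t,x,u,Du,D^2u,v)\big\}\Big\}=0,\qquad u(T,\cdot)=\Phi .
$$

We now construct a larger control system with the same value. Fix $m\ge1$. On a product space $\Omega\times\Omega'$ let $\mathbf W=(W,W')$, where $W'$ is an independent $md$-dimensional Brownian motion. Vectors of $\mathbb R^{(m+1)d}$ are divided into blocks of length $d$, numbered $0,\dots,m$.

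An enlarged control value $\alpha$ consists of points $v_0,\dots,v_m\in U$, weights $\lambda_0,\dots,\lambda_m\ge0$, an orthogonal matrix $\mathbf O$ of order $(m+1)d$, and a vector $\boldsymbol\beta\in\mathbb R^{(m+1)d}$. Put
$$
\begin{aligned}
\boldsymbol\sigma(t,x,\alpha)&=\big[\sqrt{\lambda_0}\,\sigma(t,x,v_0),\dots,\sqrt{\lambda_m}\,\sigma(t,x,v_m)\big]\,\mathbf O,\\
\mathbf b(t,x,\alpha)&=\sum_{j}\lambda_jb(t,x,v_j)+\boldsymbol\sigma(t,x,\alpha)\boldsymbol\beta,\\
\mathbf g(t,x,y,\mathbf z,\alpha)&=\sum_j\lambda_j\,g\big(t,x,y,\lambda_j^{-1/2}(\mathbf O\mathbf z)_j,v_j\big)-\boldsymbol\beta\cdot\mathbf z .
\end{aligned}\tag{3.3}
$$
Terms with $\lambda_j=0$ are zero. On compact sets of values $\alpha$, these functions are continuous and uniformly Lipschitz in $(x,y,\mathbf z)$.

A *step process* is a finite sum $\sum_i\xi_i1_{(t_i,t_{i+1}]}$ with deterministic $t_i$ and bounded $\mathcal F_{t_i}$-measurable $\xi_i$.

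**Lemma 3.2.** *Let $S_t=\int_0^t\dot S_s\,ds$, where $\dot S$ is a step process with values in $[\frac12,2]$ and $S_T=T$. Let $\alpha$ be progressive for the filtration of $\mathbf W$, with $\sum_j\lambda_j=\dot S$ and $|\boldsymbol\beta|\le1$. Solve (3.1)–(3.2) with noise $\mathbf W$, control $\alpha$ and coefficients (3.3), evaluating the coefficients and the obstacles at time $S_t$. Then $Y_0\le u(0,x_0)$.*

**Proof.** First let $S_t=t$. Consider the control problem with coefficients (3.3) on the compact set where $\sum\lambda_j=1$ and $|\boldsymbol\beta|\le2$. If $\mathbf z=\boldsymbol\sigma^\top p$, then $(\mathbf O\mathbf z)_j=\sqrt{\lambda_j}\,\sigma(t,x,v_j)^\top p$, and the two terms containing $\boldsymbol\beta$ cancel. The Hamiltonian of this problem is therefore
$$
\sum_j\lambda_jH(t,x,y,p,\Pi,v_j),
$$
and its supremum is $\sup_vH$. By Theorem 3.1 the two problems have the same value.

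If an obstacle is absent, we first replace it by $\pm C(1+|x|^2)^{1/2}$. For large $C$ this changes neither problem, because $|Y_t|\le C_0(1+|X_t|)$ uniformly in the controls, by [17, Proposition 2.1].

For a general clock, define $\widetilde{\mathbf W}_{S_t}=\int_0^t\dot S^{1/2}d\mathbf W$. By Lévy's theorem this is a Brownian motion of the time-changed filtration. On an interval $(t_i,t_{i+1}]$ where $\dot S=\xi_i$,
$$
\mathbf W_t-\mathbf W_{t_i}=\xi_i^{-1/2}\big(\widetilde{\mathbf W}_{S_t}-\widetilde{\mathbf W}_{S_{t_i}}\big),
$$
and $\xi_i$ is a function of $\mathbf W|_{[0,t_i]}$. By induction on $i$, the time $S^{-1}(s)$ and the path of $\mathbf W$ up to that time are measurable functions of $\widetilde{\mathbf W}|_{[0,s]}$. So $\widetilde{\mathbf W}$ generates the time-changed filtration.

After the time change, $(X,Y,\dot S^{-1/2}\mathbf Z,K^\pm)$ solves the system of the first case, with weights $\lambda_j/\dot S$ and vector $\dot S^{-1/2}\boldsymbol\beta$. The result follows. ∎

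From now on $\bar v$ is an optimal control, with solution $(\bar X,\bar Y,\bar Z,\bar K^\pm)$. We abbreviate
$$
b(v)=b(t,\bar X_t,v),\qquad \sigma(v)=\sigma(t,\bar X_t,v),\qquad g(z,v)=g(t,\bar X_t,\bar Y_t,z,v).
$$
The symbols $\bar b,\bar\sigma,\bar g$, and all derivatives written without arguments, are evaluated along the optimal solution. Let
$$
d\gamma_t=\gamma_t(g_y\,dt+g_z\cdot dW_t),\qquad\gamma_0=1 .
$$

Fix an *optimal stopping time*: a stopping time $\tau\le T$ such that $\bar K^+_\tau=0$, and $\bar Y_\tau=h(\tau,\bar X_\tau)$ on $\{\tau<T\}$. The first contact time with $h$, capped at $T$, is an example. Put $\psi=h(\tau,\cdot)$ on $\{\tau<T\}$ and $\psi=\Phi$ on $\{\tau=T\}$, so that $\bar Y_\tau=\psi(\bar X_\tau)$.

**Definition 3.3.** *A variation is a tuple $\pi=(v,R,A,\beta,\chi,w)$ of $(\mathcal F_t)$-progressive processes such that:*

- *$v\in\mathcal U$;*
- *$R,A$ are bounded $d\times d$ matrices with $A^\top=-A$, and $\beta$ is a bounded vector in $\mathbb R^d$;*
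- *$\chi_t=\int_0^t\dot\chi_s\,ds$ for a step process $\dot\chi$, and $\chi_T=0$;*
- *$\bar v+w\in\mathcal U$.*

*We require $\chi=0$ unless (H3.3) holds, and $w=0$ unless (H3.4) holds. The variation is called tangent if $N:=\sigma(v)-\bar\sigma R$ vanishes.*

The *null variation* is $(\bar v,I,0,0,0,0)$. For any variation set
$$
M=\tfrac12\big(RR^\top+(\dot\chi-1)I\big),\qquad \partial_\pi=\chi\,\partial_t+w\cdot\partial_v,
$$
$$
\begin{aligned}
\delta b&=b(v)-\bar b+\bar\sigma\beta+\dot\chi\,\bar b+\partial_\pi b,\\
\delta\sigma&=NR^\top+\bar\sigma(A+M)+\partial_\pi\sigma,\\
\delta g&=g(R^\top\bar Z,v)-\bar g+g_z\cdot(A-M)\bar Z-\beta\cdot\bar Z+\dot\chi\,\bar g+\partial_\pi g .
\end{aligned}\tag{3.4}
$$
Let $X^\pi$ solve
$$
dX^\pi=(b_xX^\pi+\delta b)\,dt+\sum_i(\sigma^i_xX^\pi+\delta\sigma^i)\,dW^i,\qquad X^\pi_0=0 .
$$

Now take variations $\pi_1,\dots,\pi_m$ and constants $\mu_j>0$ with sum $1$. In the following construction $A,M,\beta,\chi,w$ denote the $\mu$-averages of the corresponding processes, and $\mathbf R=[\sqrt{\mu_1}R_1,\dots,\sqrt{\mu_m}R_m]$. For small $\varepsilon>0$, apply Lemma 3.2 with the controls $v_1,\dots,v_m$ of these variations and with
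$$
\begin{gathered}
S_t=t+\varepsilon\chi_t,\qquad v_0=\bar v+\varepsilon w,\qquad \lambda_0=1+\varepsilon(\dot\chi-1),\qquad\lambda_j=\varepsilon\mu_j,\\
\boldsymbol\beta=(\varepsilon\beta,0),\qquad
\mathbf O=\exp\begin{pmatrix}\varepsilon A&-\sqrt\varepsilon\,\mathbf R\\ \sqrt\varepsilon\,\mathbf R^\top&0\end{pmatrix}.
\end{gathered}
$$
Denote the solution by $(X^\varepsilon,Y^\varepsilon,\mathbf Z^\varepsilon,K^{\varepsilon,\pm})$. Put $\Delta=X^\varepsilon-\bar X$ and $\mathbf g^\varepsilon(y,\mathbf z)=\mathbf g(S_t,X^\varepsilon_t,y,\mathbf z,\alpha_t)$. Optimality and Lemma 3.2 give
$$
Y_0^\varepsilon\le\bar Y_0. \tag{3.5}
$$

The exponential series gives
$$
\mathbf O=\begin{pmatrix}I+\varepsilon(A-\frac12\mathbf R\mathbf R^\top)+O(\varepsilon^2)&-\sqrt\varepsilon\,\mathbf R+O(\varepsilon^{3/2})\\ \sqrt\varepsilon\,\mathbf R^\top+O(\varepsilon^{3/2})&I+O(\varepsilon)\end{pmatrix}.
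$$
Split $\boldsymbol\sigma=[\sigma',\sigma'']$ and $\mathbf z=(z',z'')$ according to $(W,W')$, and write $s_j=\sigma(S_t,x,v_j)$. Then, for $j\ge1$,
$$
\begin{aligned}
\sigma'&=s_0+\varepsilon s_0(A+M)+\varepsilon\sum_{l\ge1}\mu_l(s_l-s_0R_l)R_l^\top+O(\varepsilon^2(1+|x|)),\\
\sigma''_j&=\sqrt{\varepsilon\mu_j}\,(s_j-s_0R_j)+O(\varepsilon^{3/2}(1+|x|)),
\end{aligned}\tag{3.6}
$$
$$
\begin{aligned}
\lambda_0^{-1/2}(\mathbf O\mathbf z)_0&=z'+\varepsilon(A-M)z'-\sqrt\varepsilon\,\mathbf Rz''+O(\varepsilon^2|z'|+\varepsilon^{3/2}|z''|),\\
\lambda_j^{-1/2}(\mathbf O\mathbf z)_j&=R_j^\top z'+(\varepsilon\mu_j)^{-1/2}z''_j+O(\varepsilon|z'|+\sqrt\varepsilon\,|z''|).
\end{aligned}\tag{3.7}
$$

For tangent variations, the rotation removes the term of order $\sqrt\varepsilon$ from the diffusion.

**Lemma 3.4.** *We have $\Delta=O(\sqrt\varepsilon)$ in every $\mathcal S^r$. If all the $\pi_j$ are tangent, then*
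$$
\Delta=\varepsilon\sum_j\mu_jX^{\pi_j}+o(\varepsilon)\quad\text{in every }\mathcal S^r,
$$
$$
\mathbf g^\varepsilon(\bar Y,(\bar Z,0))-\bar g=\varepsilon\sum_j\mu_j\big(g_x\cdot X^{\pi_j}+\delta g_j\big)+o(\varepsilon)\quad\text{in }\mathcal H^2 .
$$

**Proof.** At $x=\bar X_t$, formulas (3.3) and (3.6) show that $(\mathbf b,\sigma',\sigma'')-(\bar b,\bar\sigma,0)$ is $O(\sqrt\varepsilon(1+|\bar X_t|))$. The usual SDE estimate gives the first claim.

If every $N_j$ vanishes, the same difference equals $\varepsilon\sum\mu_j(\delta b_j,\delta\sigma_j,0)+o(\varepsilon)$ in every $\mathcal H^r$, by dominated convergence. The $x$-derivatives of $(\mathbf b,\sigma',\sigma'')$, averaged over the segment from $\bar X$ to $X^\varepsilon$, are bounded and converge in measure to $(b_x,\sigma_x,0)$. Hence $\Delta/\varepsilon-\sum\mu_jX^{\pi_j}$ solves a linear SDE with bounded coefficients whose free terms tend to zero in every $\mathcal H^r$. This proves the second claim.

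For the third, insert (3.7) with $\mathbf z=(\bar Z,0)$ into (3.3). Then use the second claim, the mean value theorem and dominated convergence. ∎

Let $\theta$ be the first time at which $Y^\varepsilon_t=k(S_t,X_t^\varepsilon)$, with $\theta=\infty$ if there is none. Put $\varsigma=\theta\wedge\tau$.

**Lemma 3.5.** *For each $\varepsilon$ let $\underline g,\underline{\mathbf Z}\in\mathcal H^2$, and define on $[0,\tau]$*
$$
d\underline Y=-\underline g\,dt+d\bar K^-+\underline{\mathbf Z}\cdot d\mathbf W,\qquad \underline Y_0=\bar Y_0 .
$$
*Suppose that $(\underline Y,\underline{\mathbf Z})\to(\bar Y,(\bar Z,0))$ in measure on $[0,\tau]$. Then there are positive processes $\gamma^\varepsilon$ on $[0,\tau]$ such that, in every $\mathcal S^r$, $\gamma^\varepsilon\to\gamma$ and $1/\gamma^\varepsilon$ is bounded, and*
$$
\mathbb E\Big[\gamma^\varepsilon_\varsigma(Y^\varepsilon_\varsigma-\underline Y_\varsigma)+\int_0^\varsigma\gamma^\varepsilon\,d\bar K^-+\int_0^\varsigma\gamma^\varepsilon\big(\mathbf g^\varepsilon(\underline Y,\underline{\mathbf Z})-\underline g\big)dt\Big]\le0. \tag{3.8}
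$$

**Proof.** The Itô coefficients of the perturbed obstacles are bounded by $C(1+|X^\varepsilon|^2)$. By (3.7) and Lemma 3.4, Proposition 2.1 applies in the filtration of $\mathbf W$. It gives $(Y^\varepsilon,\mathbf Z^\varepsilon)\to(\bar Y,(\bar Z,0))$ in $\mathcal H^2$.

Let $a^\varepsilon$ and $\mathbf c^\varepsilon$ be the averages of $\mathbf g^\varepsilon_y$ and $\mathbf g^\varepsilon_{\mathbf z}$ over the segment from $(\underline Y,\underline{\mathbf Z})$ to $(Y^\varepsilon,\mathbf Z^\varepsilon)$. By (3.3) they are uniformly bounded. Since $\lambda_0\to1$, $\lambda_j\to0$ for $j\ge1$, and $\mathbf O\to I$, they converge in measure to $g_y$ and $(g_z,0)$. So the solution of
$$
d\gamma^\varepsilon=\gamma^\varepsilon(a^\varepsilon dt+\mathbf c^\varepsilon\cdot d\mathbf W),\qquad\gamma^\varepsilon_0=1,
$$
has the stated convergence and bounds.

As $K^{\varepsilon,-}_\varsigma=0$, Itô's formula shows that the left side of (3.8) equals $Y_0^\varepsilon-\bar Y_0-\mathbb E\int_0^\varsigma\gamma^\varepsilon dK^{\varepsilon,+}$. This is nonpositive by (3.5). ∎

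## 4. Maximum principle for the problem with two obstacles

**Definition 4.1.** *A multiplier is a process $\rho\in\mathcal R$, constant on $[\tau,T]$, such that, with $\Lambda=1-\rho$,*
$$
\int_{[0,\tau]}\big(k(t,\bar X_t)-\bar Y_t\big)\,d\rho_t=0,\qquad\int_0^\tau\Lambda_t\,d\bar K^-_t=0. \tag{4.1}
$$
*If $k\equiv+\infty$, the only multiplier is $\rho=0$.*

Thus the opponent stops only on the upper obstacle, and he has stopped completely before any downward push occurs in $[0,\tau]$. Put
$$
\nu_t=k(t,\bar X_t)-\bar Y_t+\bar K_t^-+(t-\tau)^+\ge0 .
$$
Integration by parts shows that $\rho\in\mathcal R$ is a multiplier exactly when $\rho[\nu,\bar K^-_\tau]=0$. By Proposition 2.2 the multipliers form a convex, weakly compact set.

For a tangent variation $\pi$ define $\mathcal J(\rho,\pi)=\rho[\eta^\pi,\eta^\pi_*]$, where
$$
\begin{aligned}
\eta^\pi_t&=\gamma_t\big(k_x\cdot X^\pi_t+\chi_t\,\partial_tk\big)+\int_0^t\gamma\,(g_x\cdot X^\pi+\delta g)\,ds,\\
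\eta^\pi_*&=\gamma_\tau\big(\psi_x\cdot X^\pi_\tau+\chi_\tau\,\partial_th\big)+\int_0^\tau\gamma\,(g_x\cdot X^\pi+\delta g)\,ds .
\end{aligned}
$$

**Lemma 4.2.** *There is a multiplier $\rho$ such that $\mathcal J(\rho,\pi)\le0$ for every tangent variation $\pi$.*

**Proof.** Fix tangent variations $\pi_1,\dots,\pi_m$ and weights $\mu_j$. Since $\bar K^+_\tau=0$, Lemma 3.5 applies with $\underline Y=\bar Y$ and $\underline g=\bar g$. On $\{\theta\le\tau\}$,
$$
Y^\varepsilon_\theta-\bar Y_\theta=\big[k(S_\theta,X^\varepsilon_\theta)-k(\theta,\bar X_\theta)\big]+\big[k(\theta,\bar X_\theta)-\bar Y_\theta\big].
$$
On $\{\theta>\tau\}$, the difference $Y_\tau^\varepsilon-\bar Y_\tau$ is at least $h(S_\tau,X^\varepsilon_\tau)-h(\tau,\bar X_\tau)$ if $\tau<T$. It equals $\Phi(X_T^\varepsilon)-\Phi(\bar X_T)$ if $\tau=T$.

We expand the increments of $k,h,\Phi$ and of the generator by Lemma 3.4. The suprema in time of the errors in $k,h,\Phi$ are $o(\varepsilon)$ in $L^2$, so it does not matter that $\theta$ depends on $\varepsilon$. In the terms of order $\varepsilon$ we may replace $\gamma^\varepsilon$ by $\gamma$.

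Let $\rho^\varepsilon_t$ be the integral of $1_{\{\theta\le t\wedge\tau\}}$ over $\Omega'$. Then $\rho^\varepsilon\in\mathcal R$. Let $\nu^\varepsilon$ equal $\nu_\theta$ on $\{\theta\le\tau\}$ and $\bar K^-_\tau$ elsewhere. The processes $\eta^{\pi_j}$ and $\nu$ depend only on $W$. Hence $\mathbb E\nu^\varepsilon=\rho^\varepsilon[\nu,\bar K_\tau^-]$, and (3.8) gives
$$
\mathbb E\big[\nu^\varepsilon\min_{t\le\tau}\gamma_t^\varepsilon\big]+\varepsilon\sum_j\mu_j\mathcal J(\rho^\varepsilon,\pi_j)\le o(\varepsilon). \tag{4.2}
$$

The first term is nonnegative. It is also $O(\varepsilon)$, because each $\mathcal J(\cdot,\pi_j)$ is bounded on $\mathcal R$. Both $\nu^\varepsilon$ and $1/\min\gamma^\varepsilon$ are bounded in $L^2$, so the Cauchy–Schwarz inequality gives $\mathbb E\nu^\varepsilon\to0$. By Proposition 2.2, a weak cluster point $\rho$ of $\rho^\varepsilon$ is a multiplier, and
$$
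\sum_j\mu_j\mathcal J(\rho,\pi_j)\le0. \tag{4.3}
$$

The vectors $(\mathcal J(\rho,\pi_j))_{j\le m}$, with $\rho$ a multiplier, form a nonempty compact convex set. Suppose it missed $(-\infty,0]^m$. Strict separation would give a probability vector $\mu$ with $\sum\mu_j\mathcal J(\rho,\pi_j)>0$ for all multipliers. After the zero weights are discarded, this contradicts (4.3).

So the closed sets $\{\rho:\mathcal J(\rho,\pi)\le0\}$ have the finite intersection property in the compact set of multipliers. They therefore have a common point. ∎

We now introduce the adjoint equation. Put
$$
f(p,q)=g_yp+b_x^\top p+\sum_i\Big[(\sigma_x^i)^\top q^i+g_{z_i}\big(q^i+(\sigma_x^i)^\top p\big)\Big].
$$
Given a multiplier, let $(\tilde p,\tilde q)$ be the solution on $[0,\tau]$ of the linear BSDE
$$
\tilde p_t=\Lambda_\tau\psi_x(\bar X_\tau)+\int_{(t,\tau]}k_x\,d\rho+\int_t^\tau\big(f(\tilde p,\tilde q)+\Lambda g_x\big)ds-\int_t^\tau\tilde q\,dW. \tag{4.4}
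$$
Its data are bounded, so $(\tilde p,\tilde q)\in\mathcal S^r\times\mathcal H^r$ for every $r$. Define
$$
\zeta=\tau\wedge\inf\{t:\Lambda_t=0\},\qquad (p_t,q_t)=\Lambda_t^{-1}(\tilde p_t,\tilde q_t)\quad\text{for }t<\zeta .
$$
On $\{\zeta<\tau\}$ the data of (4.4) vanish after $\zeta$, so $\tilde p$ and $\tilde q$ vanish on $[\zeta,\tau]$. By (4.1), $\Lambda=1$ before $\bar Y$ first meets an obstacle, and $\zeta$ is never earlier than this first contact (capped at $T$).

Finally put
$$
\begin{gathered}
U_t=\{v\in U:\operatorname{Range}\sigma(v)\subset\operatorname{Range}\bar\sigma_t\},\qquad \bar H_t=\tfrac12\langle q_t,\bar\sigma_t\rangle+p_t\cdot\bar b_t+\bar g_t,\\
\mathcal G(\partial)=p\cdot\partial b+\langle q+p\,g_z^\top,\partial\sigma\rangle+\partial g,
\end{gathered}
$$
where $\partial$ stands for a directional derivative in $(t,v)$.

**Theorem 4.3.** *Assume (H3.1)–(H3.2). Let $\bar v$ be an optimal control and $\tau$ an optimal stopping time. There is a multiplier $\rho$ with all the following properties.*

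*(a) A.e. on $\{t<\zeta\}$ we have $\bar Z=\bar\sigma^\top p$, and there is a progressive symmetric matrix $\Pi$ with $\bar\sigma^\top\Pi\bar\sigma=\bar\sigma^\top q$.*

*(b) For any such $\Pi$, a.e. on $\{t<\zeta\}$,*
$$
\bar H_t=H(t,\bar X_t,\bar Y_t,p_t,\Pi_t,\bar v_t)=\max_{v\in U_t}H(t,\bar X_t,\bar Y_t,p_t,\Pi_t,v). \tag{4.5}
$$
*If $\sigma$ does not depend on $v$, then $U_t=U$. If $\bar\sigma_t$ has rank $n$, then $U_t=U$ and $\Pi_t\bar\sigma_t=q_t$.*

*(c) If (H3.3) holds, the process*
$$
\mathsf m_t=1_{\{t<\zeta\}}\gamma_t\Lambda_t\bar H_t-\int_0^{t\wedge\zeta}\gamma\Lambda\,\mathcal G(\partial_t)\,ds-\int_{[0,t]}\gamma\,\partial_tk\,d\rho-1_{\{\tau\le t\}}\gamma_\tau\Lambda_\tau\,\partial_th(\tau,\bar X_\tau)
$$
*coincides a.e. with a continuous martingale on $[0,T)$.*

*(d) If (H3.4) holds, then a.e. on $\{t<\zeta\}$ we have $\mathcal G\big((v-\bar v_t)\cdot\partial_v\big)\le0$ for all $v\in U$.*

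**Proof.** Take $\rho$ from Lemma 4.2. For a tangent variation, Itô's formula for $\gamma\,\tilde p\cdot X^\pi$ on $[0,\tau]$ gives
$$
0\ge\mathcal J(\rho,\pi)=\mathbb E\Big[\int_0^\zeta\gamma\Lambda\Psi\,dt+\int_{[0,T]}\gamma\chi\,\partial_tk\,d\rho+\gamma_\tau\Lambda_\tau\chi_\tau\,\partial_th\Big], \tag{4.6}
$$
where $\Psi=p\cdot\delta b+\langle q+p\,g_z^\top,\delta\sigma\rangle+\delta g$. Write $e=\bar\sigma^\top p-\bar Z$. By (3.4),
$$
\begin{aligned}
\Psi={}&e\cdot\beta+g_z\cdot(M-A)e+\langle\bar\sigma^\top q,A+M\rangle\\
&+p\cdot(b(v)-\bar b)+g(R^\top\bar Z,v)-\bar g+\dot\chi\,(p\cdot\bar b+\bar g)+\mathcal G(\partial_\pi).
\end{aligned}
$$
We vary the components separately, leaving the others as in the null variation.

(a) Varying $\beta$ gives $e=0$. Varying $A$ then shows that $B=\bar\sigma^\top q$ is symmetric. The projection $\bar\sigma^\dagger\bar\sigma$ onto the range of $\bar\sigma^\top$ fixes $B$ from the left, hence also from the right. So $\Pi=(\bar\sigma^\dagger)^\top B\bar\sigma^\dagger$ has the required property.

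(b) Vary $(v,R)$ subject to $\sigma(v)=\bar\sigma R$. By (a),
$$
R^\top\bar Z=\sigma(v)^\top p,\qquad \langle B,RR^\top\rangle=\langle\Pi\sigma(v),\sigma(v)\rangle .
$$
Thus $\Psi=H(v)-H(\bar v)$, where the other arguments of $H$ are those in (4.5).

For an integer $l$ and $t<\zeta$, consider the set of $v\in U$ such that
$$
\bar\sigma\bar\sigma^\dagger\sigma(v)=\sigma(v),\qquad|\bar\sigma^\dagger\sigma(v)|\le l,\qquad H(v)\ge H(\bar v)+1/l .
$$
It is compact, and it is defined by functions that are continuous in $v$ and progressive in $(t,\omega)$. Where it is nonempty, choose a progressive selection $v$ and put $R=\bar\sigma^\dagger\sigma(v)$. Elsewhere take $(\bar v,I)$. Then (4.6) shows that the set is empty a.e. Letting $l\to\infty$ proves (4.5). If $\bar\sigma$ has rank $n$, then $\bar\sigma^\top$ is injective, which gives $\Pi\bar\sigma=q$.

(c) When only $\chi$ varies, $\Psi=\dot\chi\bar H+\chi\,\mathcal G(\partial_t)$. Use both $\chi$ and $-\chi$ in (4.6) and integrate by parts. Since $\chi_0=\chi_T=0$, we get
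$$
\mathbb E\int_0^T\dot\chi_t\,\mathsf m_t\,dt=0 .
$$
For $s<t\le T$ and $D\in\mathcal F_s$, take $\dot\chi=1_D\big((t-s)^{-1}1_{(s,t]}-(T-s)^{-1}1_{(s,T]}\big)$. This gives
$$
\mathbb E\Big[\frac1{t-s}\int_s^t\mathsf m_r\,dr\,\Big|\,\mathcal F_s\Big]=\mathbb E\Big[\frac1{T-s}\int_s^T\mathsf m_r\,dr\,\Big|\,\mathcal F_s\Big]=:\mathsf M_s .
$$
It follows that $\mathbb E[(T-t)\mathsf M_t\mid\mathcal F_s]=(T-t)\mathsf M_s$. So $\mathsf M$ is a martingale on $[0,T)$, and it has a continuous version because the filtration is Brownian. Letting $t\downarrow s$ and using Lebesgue's differentiation theorem in $L^1(\Omega)$, we obtain $\mathsf m=\mathsf M$ a.e.

(d) Take $w=(v-\bar v)1_D$, where $D$ is a progressive set and $v$ runs through a countable dense subset of $U$. ∎

Part (c) yields the stochastic counterpart of the classical condition on the Hamiltonian at a free terminal time.

**Corollary 4.4.** *Assume (H3.1)–(H3.3) and let $\rho$ be as in Theorem 4.3. Almost surely on $\{0<\zeta<T,\ \Lambda_{\zeta-}>0\}$, the process $\bar Y$ touches exactly one obstacle $\varphi\in\{h,k\}$ at time $\zeta$. Put*
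$$
\kappa_t=\partial_t\varphi+H(t,\bar X_t,\varphi,\varphi_x,\varphi_{xx},\bar v_t),
$$
*with $\varphi$ evaluated at $(t,\bar X_t)$. As $t\uparrow\zeta$ outside a Lebesgue null set,*
$$
p_t\to\varphi_x(\zeta,\bar X_\zeta),\qquad \bar H_t\to-\partial_t\varphi(\zeta,\bar X_\zeta),\qquad \tfrac12\langle q_t-\varphi_{xx}\bar\sigma_t,\bar\sigma_t\rangle+\kappa_t\to0. \tag{4.7}
$$

**Proof.** If $\rho$ jumps at $\zeta$, then $\bar Y_\zeta=k>h$. Hence $\zeta<\tau$, $\Lambda_\zeta=0$, and the jump equals $\Lambda_{\zeta-}$. If $\rho$ does not jump, then $\Lambda_\zeta=\Lambda_{\zeta-}>0$, so $\zeta=\tau$ and $\bar Y_\zeta=h$.

In both cases (4.4) gives $\tilde p_{\zeta-}=\Lambda_{\zeta-}\varphi_x$, which is the first limit. The second says that the continuous version of $\mathsf m$ does not jump at $\zeta$. The third follows from the first two, together with $\bar Z=\bar\sigma^\top p$ and $\bar Y_\zeta=\varphi(\zeta,\bar X_\zeta)$. ∎

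## 5. Maximum principle for the problem with one lower obstacle

In this section $k\equiv+\infty$, as in [17]. Then $\rho=0$, $\zeta=\tau$ and $(p,q)=(\tilde p,\tilde q)$. No opponent can react to a perturbation of order $\sqrt\varepsilon$, so variations that are not tangent can also be used.

Let $\Xi$ be the $d\times n$ matrix with rows $(q^i+(\sigma_x^i)^\top p)^\top$. Let $\Theta$ be the matrix obtained by stacking $I$, $p^\top$ and $\Xi$. Denote by $Dg$ and $D^2g$ the derivatives in $(x,y,z)$. The second adjoint equation is that of [10], stopped at $\tau$:
$$
dP=-F\,dt+\sum_iQ_i\,dW^i,\qquad P_\tau=\psi_{xx}(\bar X_\tau), \tag{5.1}
$$
$$
\begin{aligned}
F={}&g_yP+Pb_x+b_x^\top P+p\cdot b_{xx}+\Theta^\top D^2g\,\Theta+\sum_i(q^i+g_{z_i}p)\cdot\sigma^i_{xx}\\
&+\sum_i\Big[(\sigma_x^i)^\top P\sigma_x^i+Q_i\sigma_x^i+(\sigma_x^i)^\top Q_i+g_{z_i}\big(Q_i+P\sigma_x^i+(\sigma_x^i)^\top P\big)\Big].
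\end{aligned}
$$
Here $p\cdot b_{xx}=\sum_lp_l\,D^2b_l$, and similarly for $\sigma^i_{xx}$. The equation is linear with bounded coefficients, and its free term is bounded by $C(1+|p|^2+|q|^2)$. So it has a unique solution, which is symmetric and belongs to every $\mathcal S^r\times\mathcal H^r$.

For $v\in U$ and a $d\times d$ matrix $R$, put $N=\sigma(v)-\bar\sigma R$ and
$$
\mathcal I(v,R)=p\cdot(b(v)-\bar b)+g(\sigma(v)^\top p,v)-\bar g+\big\langle q,NR^\top+\tfrac12\bar\sigma(RR^\top-I)\big\rangle+\tfrac12\langle PN,N\rangle .
$$

**Lemma 5.1.** *A.e. on $\{t<\tau\}$ we have $\mathcal I(v,R)\le0$ for all $v$ and $R$.*

**Proof.** Take $m=1$ and a variation $(v,R,0,0,0,0)$. Then $M=\frac12(RR^\top-I)$ and $\delta\sigma=NR^\top+\bar\sigma M$. By Theorem 4.3(a), $\bar Z=\bar\sigma^\top p$ a.e. on $[0,\tau]$.

In this proof $\xi^\varepsilon$ denotes random variables bounded in every $L^r$, and $\omega^\varepsilon$ denotes uniformly bounded processes tending to $0$ in measure. We write $O(\varepsilon^a)$ for a process bounded by $\varepsilon^a\xi^\varepsilon$, and $o(\varepsilon)$ for one bounded by $\varepsilon\xi^\varepsilon\omega^\varepsilon$. We write $\phi\simeq\phi'$ if
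$$
|\phi-\phi'|\le\varepsilon\,\xi^\varepsilon\omega^\varepsilon(1+|q|^2+|Q|^2).
$$
By Hölder's inequality and dominated convergence, this implies $\varepsilon^{-1}\int_0^\tau|\phi-\phi'|\,dt\to0$ in $L^2$.

Write $d\Delta=\hat b\,dt+\hat\sigma\,dW+\sigma''dW'$. Since $\Delta=O(\sqrt\varepsilon)$, Taylor's formula and (3.6) give
$$
\begin{aligned}
\hat b&=b_x\Delta+\tfrac12b_{xx}[\Delta,\Delta]+\varepsilon\,\delta b+o(\varepsilon),\\
\hat\sigma^i&=\sigma^i_x\Delta+\tfrac12\sigma^i_{xx}[\Delta,\Delta]+\varepsilon\,\delta\sigma^i+o(\varepsilon),\qquad \sigma''=\sqrt\varepsilon\,N+O(\varepsilon).
\end{aligned}\tag{5.2}
$$

We apply Lemma 3.5 to $\underline Y=\bar Y+p\cdot\Delta+\frac12P\Delta\cdot\Delta$. By Itô's formula, $\underline{\mathbf Z}=(z',z'')$ with
$$
z'_i=\bar Z_i+q^i\cdot\Delta+\tfrac12Q_i\Delta\cdot\Delta+(p+P\Delta)\cdot\hat\sigma^i,\qquad z''=\sigma''^\top(p+P\Delta)=\sqrt\varepsilon\,N^\top p+O(\varepsilon),
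$$
and
$$
\begin{aligned}
-\underline g={}&-\bar g-(f(p,q)+g_x)\cdot\Delta-\tfrac12F\Delta\cdot\Delta+(p+P\Delta)\cdot\hat b\\
&+\sum_i\Big[(q^i+Q_i\Delta)\cdot\hat\sigma^i+\tfrac12P\hat\sigma^i\cdot\hat\sigma^i\Big]+\tfrac12\langle P\sigma'',\sigma''\rangle .
\end{aligned}\tag{5.3}
$$

Next we compute the two $z$-arguments of $g$ in (3.3), using (3.7). In the one with $j=0$, the terms carrying an explicit factor $\varepsilon$ add up to
$$
\varepsilon\big(\delta\sigma^\top p-M\bar Z-RN^\top p\big)=0 .
$$
This argument is therefore $\bar Z+\Xi\Delta+a$, where
$$
a_i\simeq\tfrac12\big(Q_i+p\cdot\sigma^i_{xx}+2P\sigma_x^i\big)\Delta\cdot\Delta .
$$
The argument with $j=1$ is $R^\top\bar Z+N^\top p=\sigma(v)^\top p$, up to an error $O(\sqrt\varepsilon)(1+|q|+|Q|)$.

In the term $j=0$, the increment of $(x,y,z)$ is the sum of $\Theta\Delta$ and $(0,\frac12P\Delta\cdot\Delta,a)$. Expand $g$ to second order in the former and to first order in the latter. Since $Dg$ and $D^2g$ are bounded and continuous, the error is at most $\omega^\varepsilon(|\Theta\Delta|^2+|P||\Delta|^2+|a|)$. Hence
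$$
\begin{aligned}
\mathbf g^\varepsilon(\underline Y,\underline{\mathbf Z})\simeq{}&\bar g+Dg\cdot\Theta\Delta+\tfrac12D^2g\,\Theta\Delta\cdot\Theta\Delta+\tfrac12g_yP\Delta\cdot\Delta+g_z\cdot a\\
&+\varepsilon\big(g(\sigma(v)^\top p,v)-\bar g\big).
\end{aligned}\tag{5.4}
$$

Add (5.3) and (5.4) and insert (5.2). The terms linear in $\Delta$ cancel by the definition of $f$. The quadratic terms cancel by the definition of $F$. What remains is
$$
\mathbf g^\varepsilon(\underline Y,\underline{\mathbf Z})-\underline g\simeq\varepsilon\,\mathcal I(v,R).
$$
Moreover $Y^\varepsilon_\tau\ge\psi(X^\varepsilon_\tau)$, and $\varepsilon^{-1}(\psi(X_\tau^\varepsilon)-\underline Y_\tau)\to0$ in $L^2$. Here $\varsigma=\tau$ and $\bar K^-=0$. Dividing (3.8) by $\varepsilon$ and passing to the limit gives
$$
\mathbb E\int_0^\tau\gamma_t\,\mathcal I(v_t,R_t)\,dt\le0 .
$$

Fix constants $(v^0,R^0)$. Choose $(v,R)=(v^0,R^0)$ where $t<\tau$ and $\mathcal I(v^0,R^0)>0$, and $(\bar v,I)$ elsewhere. Since $\mathcal I(\bar v,I)=0$, we obtain $\mathcal I(v^0,R^0)\le0$ a.e. A countable dense set of constants and continuity complete the proof. ∎

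**Theorem 5.2.** *Assume (H3.1)–(H3.2) with $k\equiv+\infty$. Let $\bar v$ be an optimal control and $\tau$ an optimal stopping time. Define*
$$
\Gamma=q-P\bar\sigma,\qquad V=\bar\sigma^\top\Gamma,\qquad\Pi=P+\Gamma V^\dagger\Gamma^\top .
$$
*A.e. on $\{t<\tau\}$, the matrix $V$ is symmetric and nonnegative, $\sigma(v)^\top(\Pi\bar\sigma-q)=0$ for all $v\in U$, and*
$$
H(t,\bar X_t,\bar Y_t,p_t,\Pi_t,\bar v_t)=\max_{v\in U}H(t,\bar X_t,\bar Y_t,p_t,\Pi_t,v). \tag{5.5}
$$
*If (H3.3) holds as well, then (4.7) holds on $\{0<\tau<T\}$ with $\zeta=\tau$ and $\varphi=h$.*

**Proof.** The matrix $V$ is symmetric by Theorem 4.3(a). Write $H(B,v)=H(t,\bar X_t,\bar Y_t,p_t,B,v)$. Substituting $q=\Gamma+P\bar\sigma$ in $\mathcal I$ gives
$$
\mathcal I(v,R)=H(P,v)-H(P,\bar v)-\tfrac12\operatorname{tr}V+\langle R,\Gamma^\top\sigma(v)\rangle-\tfrac12\langle VR,R\rangle .
$$
By Lemma 5.1 this quadratic function of $R$ is bounded above. Hence $V\ge0$, and the columns of $\Gamma^\top\sigma(v)$ lie in the range of $V$. It follows that
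$$
\sigma(v)^\top(\Pi\bar\sigma-q)=\sigma(v)^\top\Gamma(V^\dagger V-I)=0 .
$$
Also $\bar\sigma^\top(\Pi-P)\bar\sigma=V$. At $R=V^\dagger\Gamma^\top\sigma(v)$ we therefore have $\mathcal I(v,R)=H(\Pi,v)-H(\Pi,\bar v)$, which proves (5.5). The last assertion is Corollary 4.4. ∎

**Remark 5.3.** Put $D=\sigma(v)-\bar\sigma$. For a maximizer, the inequality of Peng [15] and Hu [10] reads
$$
p\cdot(b(v)-\bar b)+\langle q,D\rangle+\tfrac12\langle PD,D\rangle+g(\bar Z+D^\top p,v)-\bar g\le0. \tag{5.6}
$$
Condition (5.5) says that the left side is at most $-\frac12\langle(\Pi-P)D,D\rangle$, and $\Pi\ge P$. So (5.6) holds for the problem of [17], in a sharper form.

Under (H3.3), on $\{0<\tau<T\}$, formula (4.7) gives $\operatorname{tr}V_t+2\kappa_t\to0$ as $t\uparrow\tau$. Thus $\Pi\neq P$ just before contact whenever $\kappa$ stays below a negative constant.

## 6. Two counterexamples with an upper obstacle

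At an upper obstacle the curvature term in (4.7) works against (5.6). Suppose that $P$ is continuous with $P_\zeta=k_{xx}$. Suppose also that $U$ contains a control $v$ that merely reverses the noise, so that $b(v)=\bar b$, $\sigma(v)=-\bar\sigma$ and $g(-\bar Z,v)=\bar g$. In the situation of Corollary 4.4 with $\varphi=k$, the left side of (5.6) is then $4\kappa_t+o(1)$ as $t\uparrow\zeta$. It is positive if $\kappa$ stays above a positive constant. The first example shows that this happens, for every multiplier.

**Example 6.1 (failure of Peng's inequality).** Let
$$
n=d=T=x_0=1,\quad U=\{-1,1\},\quad b=0,\quad\sigma=v,\quad h\equiv-\infty,\quad k=\Phi=0 .
$$
Choose a smooth function $\phi$ that equals $x^2$ for $x\le1$, is positive for $x>0$ and is constant for $x\ge2$. Choose a smooth $\vartheta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-\frac12]$ and $1$ on $[0,\infty)$. With $s=1-t$, put
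$$
\ell(t,x)=\tfrac12s^2\phi''(x)-2s\,\phi(x)\,\vartheta(x/\sqrt s),\qquad\ell(1,x)=0 .
$$
Let $g=\ell$ for $v=1$ and $g=\ell-\mu$ for $v=-1$, where $\mu>0$. The functions $\ell,\ell_x,\ell_{xx}$ are bounded by $Cs$, so (H3.1) holds.

Set $w(t,x)=-s^2\phi(x)1_{\{x>0\}}$. For $x>0$ we have $\partial_tw+\frac12w_{xx}+\ell=0$, and for $x\le0$ we have $\ell\ge s^2/2$. Under every control $X$ is a Brownian motion. So $w(t,X_t)$ solves the reflected BSDE with generator $\ell$, with $dK^-=\ell\,1_{\{X\le0\}}dt$. By the comparison theorem, $\bar v\equiv1$ is optimal.

Let $\theta_0$ be the first zero of $\bar X$. Before $\theta_0\wedge1$ we have $\bar Y<k$. If $\theta_0<1$, then $\bar K^-$ increases immediately after $\theta_0$. By (4.1), every multiplier equals $1_{\{t\ge\theta_0\}}$ on $[0,1)$, and $\zeta=\theta_0\wedge1$. On $[0,\zeta)$ we get $p=w_x$ and $q=w_{xx}$.

The second adjoint equation, stopped at $\zeta$ with terminal value $k_{xx}=\Phi_{xx}=0$, has the solution
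$$
P_t=\mathbb E\Big[\int_t^\zeta\ell_{xx}\,dr\,\Big|\,\mathcal F_t\Big]=q_t+2\,\mathbb E\big[(1-\zeta)^2\mid\mathcal F_t\big].
$$
The second equality is Itô's formula for $-s^2\phi''(\bar X_t)$. For $v=-1$, the left side of (5.6) is therefore
$$
2(P_t-q_t)-\mu=4\,\mathbb E\big[(1-\zeta)^2\mid\mathcal F_t\big]-\mu .
$$
If $\mu<4\,\mathbb E(1-\zeta)^2$, this is almost surely positive for small $t$. So the optimal control violates (5.6). Condition (4.5) reads $-\mu\le0$ and identifies $\bar v$ on $[0,\zeta)$.

**Example 6.2 (the set $U_t$ cannot be replaced by $U$).** Let $n=d=1$, $T=2$, $x_0=0$, $U=[0,1]$ and $a(t)=((1-t)^+)^2$. Take
$$
b=0,\quad\sigma=v\,a(t),\quad g=\sigma^{3/2},\quad h\equiv-\infty,\quad k=6x\cos\pi t+a(t),\quad\Phi=6x .
$$
All of (H3.1)–(H3.4) hold. The state is constant on $[1,2]$, so $Y_1\le6X_1$. Also $Y_1\le k(1,X_1)=-6X_1$. Hence
$$
J(v)\le\mathbb E\Big[\int_0^1\sigma_t^{3/2}dt-6|X_1|\Big].
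$$
Stopping $X$ when $|X|$ reaches $r$ gives the weak type estimate (compare [5])
$$
\mathbb P(\langle X\rangle_1>r^2)\le2r^{-1}\,\mathbb E|X_1| .
$$
Since $\langle X\rangle_1\le1$,
$$
\mathbb E\int_0^1\sigma_t^{3/2}dt\le\mathbb E\langle X\rangle_1^{3/4}=\tfrac32\int_0^1r^{1/2}\,\mathbb P(\langle X\rangle_1>r^2)\,dr\le6\,\mathbb E|X_1| .
$$
Thus $J(v)\le0=J(0)$, and $\bar v\equiv0$ is optimal.

On $[0,1)$ we have $\bar Y=0<k$, so $\zeta\ge1$ for every multiplier. On this interval, whatever the numbers $p$ and $\Pi$,
$$
H(v)-H(0)=\tfrac12\Pi\,(va)^2+(va)^{3/2}>0\qquad\text{for small }v>0 .
$$
So (4.5) cannot hold over all of $U$ for any $\Pi$. In particular, Theorem 5.2 does not extend to an upper obstacle.

## Appendix

**Proof of Proposition 2.1.** Omit the index $\varepsilon$ and write $dL=a\,dt+c\cdot dW$. Since $Y-L\ge0$, Tanaka's formula shows that $\int1_{\{Y=L\}}d(Y-L)$ is nondecreasing. Hence $Z=c$ a.e. on $\{Y=L\}$. The measure $dK^-$ does not charge this set, because $L<L'$. It follows, as in [7], that
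$$
dK^+_t\le|f(t,L_t,c_t)+a_t|\,dt .
$$
The same argument applies to $K^-$. So $K_T^{\varepsilon,\pm}$ are bounded in $L^2$.

Let $\hat Y=Y^\varepsilon-Y^0$ and $\hat Z=Z^\varepsilon-Z^0$. Let $D^\varepsilon$ be the larger of the uniform distances between corresponding obstacles. The minimality conditions in (2.1) give
$$
\pm\int_t^T\hat Y\,d(K^{\varepsilon,\pm}-K^{0,\pm})\le D^\varepsilon\big(K_T^{\varepsilon,\pm}+K_T^{0,\pm}\big),
$$
and the right side tends to $0$ in $L^1$. Itô's formula for $\hat Y^2$ and the Lipschitz condition now yield
$$
\mathbb E\hat Y_t^2+\tfrac12\mathbb E\int_t^T|\hat Z|^2ds\le C\,\mathbb E\int_t^T\hat Y^2ds+o(1),
$$
uniformly in $t$. Gronwall's inequality completes the proof. ∎

**Proof of Proposition 2.2.** The set $\mathcal R$ is convex and bounded. A strongly convergent sequence in $\mathcal R$ has a subsequence converging a.e. Its limit is nondecreasing outside a null set of times, and is bounded above by its value at $T$. The right-continuous version is adapted, since the filtration is right-continuous. Thus $\mathcal R$ is strongly closed, hence weakly compact.

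Suppose that $\eta$ has $C^1$ paths and that $\eta,\dot\eta,\eta_*$ are bounded; adaptedness is not needed. Then
$$
\rho[\eta,\eta_*]=\mathbb E\Big[\eta_T\rho_T-\int_0^T\dot\eta_t\rho_t\,dt+(1-\rho_T)\eta_*\Big],
$$
which is weakly continuous in $\rho$. By truncation and mollification in time, such pairs are dense for the norm $\mathbb E[\sup_t|\eta_t|+|\eta_*|]$. This norm bounds $|\rho[\eta,\eta_*]|$ uniformly on $\mathcal R$, so continuity holds in general. ∎

## References

[1] J. R. Baxter & R. V. Chacon, Compactness of stopping times, Z. Wahrsch. Verw. Gebiete, 40 (1977), pp. 169–181.

[2] H. Ben-Gherbal & O. Kebiri, Stochastic optimal control of decoupled reflected FBSDEs: a variational approach with residual reflection terms, arXiv:2610.09867, 2026.

[3] R. Buckdahn, J. Huang & J. Li, Regularity properties for general HJB equations: a backward stochastic differential equation method, SIAM J. Control Optim., 50 (2012), pp. 1466–1501.

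[4] R. Buckdahn & J. Li, Probabilistic interpretation for systems of Isaacs equations with two reflecting barriers, Nonlinear Differ. Equ. Appl., 16 (2009), pp. 381–420; numbering as in arXiv:0804.0311.

[5] D. L. Burkholder, Martingale transforms, Ann. Math. Statist., 37 (1966), pp. 1494–1504.

[6] J. Cvitanić & I. Karatzas, Backward stochastic differential equations with reflection and Dynkin games, Ann. Probab., 24 (1996), pp. 2024–2056.

[7] N. El Karoui, C. Kapoudjian, E. Pardoux, S. Peng & M. C. Quenez, Reflected solutions of backward SDE's, and related obstacle problems for PDE's, Ann. Probab., 25 (1997), pp. 702–737.

[8] N. El Karoui, D. Nguyen & M. Jeanblanc-Picqué, Compactification methods in the control of degenerate diffusions: existence of an optimal control, Stochastics, 20 (1987), pp. 169–219.

[9] S. Hamadène & M. Hassani, BSDEs with two reflecting barriers: the general result, Probab. Theory Related Fields, 132 (2005), pp. 237–264.

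[10] M. Hu, Stochastic global maximum principle for optimization with recursive utilities, Probab. Uncertain. Quant. Risk, 2 (2017), article 1; arXiv:1507.03567.

[11] J. Huang, H. Wang & Z. Wu, A sufficient stochastic maximum principle for a kind of recursive optimal control problem with obstacle constraint, Systems Control Lett., 114 (2018), pp. 27–30.

[12] N. V. Krylov, Quasiderivatives and interior smoothness of harmonic functions associated with degenerate diffusion processes, Electron. J. Probab., 9 (2004), pp. 615–633.

[13] T. Nie, J. Shi & Z. Wu, Connection between MP and DPP for stochastic recursive optimal control problems: viscosity solution framework in the general case, SIAM J. Control Optim., 55 (2017), pp. 3258–3294.

[14] E. Pardoux & S. Peng, Adapted solution of a backward stochastic differential equation, Systems Control Lett., 14 (1990), pp. 55–61.

[15] S. Peng, A general stochastic maximum principle for optimal control problems, SIAM J. Control Optim., 28 (1990), pp. 966–979.

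[16] S. Peng, A generalized dynamic programming principle and Hamilton–Jacobi–Bellman equation, Stochastics Stochastics Rep., 38 (1992), pp. 119–134.

[17] Z. Wu & Z. Yu, Dynamic programming principle for one kind of stochastic recursive optimal control problem and Hamilton–Jacobi–Bellman equation, SIAM J. Control Optim., 47 (2008), pp. 2616–2641; numbering as in arXiv:0704.3775.

[18] J. Yong & X. Y. Zhou, Stochastic Controls: Hamiltonian Systems and HJB Equations, Springer, New York, 1999.
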